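# One Pose per k-Space Line: Provable 3D MRI Motion Correction at Low Noise with a Uniform and a Polynomial Coil

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient can move at any time during a magnetic resonance imaging (MRI) scan, so every k-space line can be acquired in a different pose. Correction methods for 3D MRI usually share one pose among many lines or assume a smooth trajectory. In this paper, we prove that neither is necessary in principle.

We consider a 3D Cartesian scan in random order with two known static coils. One is uniform, and the other has a generic complex polynomial sensitivity of degree at least two. Every line has its own arbitrary rotation and bounded translation, independent of the order. At bandwidth $n$, we give a polynomial-time algorithm that uses $O(n^2\log^4 n)$ lines. It recovers the image and the poses of all but the central $O(n^{-2})$ fraction of the lines, to inverse-polynomial accuracy and up to one global rigid motion. It needs no navigators, reference scan, or learned prior.

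The guarantee requires noise below a fixed inverse power of $n$ and a nondegenerate object. We show that every object becomes nondegenerate after an arbitrarily weak random perturbation. We also show that with the uniform coil alone, no method has such a guarantee.

## 1 Introduction

A 3D MRI scan takes minutes and consists of thousands of readouts, each of which measures one line in k-space within milliseconds. A moving head is nearly still during one readout, but it can be in a different pose for each of them.

Retrospective methods estimate these poses from the imaging data, and they shrink the problem by sharing one pose among many lines. MotionTTT [Klu+24] uses one motion state per shot of 182 lines and splits corrupted shots into states of about 18 lines. Its authors report a trade-off. Long states leave a discretization error, while short states, especially those without low frequencies, are often estimated wrongly.

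We ask whether this trade-off is fundamental, and study the extreme case where each state is a single line. The image is unknown, and most lines contain no low frequencies. Because of the rotations, it is not even known where in the object's k-space a line was measured. Two lines typically do not intersect, so they cannot be compared directly.

In this work, we show that a second coil makes this problem solvable at low noise. With one uniform coil, a pose error that varies smoothly from line to line can be absorbed into the image. A polynomial coil additionally records a differential operator applied to the same k-space function. This differential relation survives a re-posing of the lines only if all lines are moved by the same rigid motion.

We prove a quantitative form of this rigidity on k-space patches of constant size, and solve the patches one after another. Rigidity removes the error that each patch inherits from its neighbor, except for a rigid motion of the whole patch. Errors therefore add up instead of multiplying.

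Our contributions are the following.

- We give a polynomial-time algorithm for 3D rigid motion with one unknown pose per line. The guarantee holds for a uniform and a generic polynomial coil, a nondegenerate object, a random order, and inverse-polynomial noise. The number of lines is within a polylogarithmic factor of the Nyquist count.
- Under the same assumptions, every image and trajectory that obey our a priori bounds and fit the data to the noise level are close to the truth, up to a global pose.
- We prove that every object is almost surely nondegenerate after adding an arbitrarily weak Gaussian texture.
- We prove that the guarantee is false without the second coil, for every sampling order and estimator.

## 2 Related work

Joint estimation of image and motion from multi-coil data underlies aligned reconstruction [Cor+16] and DISORDER [Cor+20]. The latter attributes motion tolerance to coil redundancy and advocates distributed sampling orders. Learned priors are used in MotionTTT [Klu+24], in MotionDPS [Ort+26], which penalizes non-smooth trajectories, and in the 2D method JSMoCo [Che+23].

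The closest algorithmic idea is that of SMASH navigators [Byd+03], which use a coil array to predict the next line and correct its translation. Working outward from low frequencies is also known as frequency marching [Bar+17]. The evidence for these methods is empirical.

On the theoretical side, [Klu+24] study the minimizer of their loss for one-dimensional integer shifts of a signal in a random subspace. Their condition requires more samples per state than the square root of the signal length. Here a state has order $n$ Nyquist samples of a volume with order $n^3$ voxels. Roberts et al. [Rob+26] bound the attainable image quality when the motion is given.

Unknown translations multiply the data by unknown phases, so they are related to blind deconvolution with random masks, for which convex methods have guarantees [BR15]. Rotations move the sampling locations and are outside that bilinear model. Uniqueness for tomography with unknown angles [BB00] concerns lines through the origin. To our knowledge, no earlier result guarantees recovery when every Cartesian line has its own unknown 3D pose.

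Polynomial sensitivities are a standard model [YS07]. Our perturbation model follows smoothed analysis [ST04], and Lemma 1 below is a variant of known extrapolation estimates for analytic functions [DT19].

## 3 Problem statement: 3D MRI with one motion state per line

An *object* is a complex measure $x$, for example an integrable function, on the unit ball of $\mathbb R^3$ with total variation $\|x\|_1\le1$. Its k-space is $F(\xi)=\int e^{-i\xi\cdot r}\,dx(r)$. We write $\xi=(p,s)$, where $p\in\mathbb R^2$ is the phase encoding and $s$ is the readout coordinate.

A pose $g=(R,t)$ is the rigid motion $g(r)=Rr+t$. It acts on k-space by
$$(gf)(\xi)=e^{-i\xi\cdot t}f(R^T\xi).$$
Let $G_\tau$ be the set of poses with $|t|\le\tau$ and any $R\in SO(3)$, and let $d(g,h)=\|R_g-R_h\|+|t_g-t_h|$. An infinitesimal motion $X=(\omega,t)\in\mathbb R^6$ acts by
$$Xf=-(\omega\times\xi)\cdot\nabla f-i(t\cdot\xi)f.$$

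**Coils.** The coils are fixed in the scanner and have known sensitivities $1$ and $S$, where $S$ is a complex polynomial of degree $m\ge2$. With $D=i\nabla$, they record $\mathcal Cf=(f,S(D)f)$. Any array whose sensitivities have these two functions in their span provides the same data.

Let $P$ be the degree-$m$ part of $S$. We call $S$ *admissible* if:

- **(S1)** The only real $3\times3$ matrix $A$ with $\nabla P(\zeta)\cdot A\zeta\equiv0$ is $A=0$.
- **(S2)** $P(v)\ne0$ for every nonzero real $v$ with $v_3=0$.

Almost every $S$ of degree $m$ is admissible. Indeed, (S1) is a full-rank condition that holds for $\zeta_1^m+i\zeta_2^m+(1+i)\zeta_3^m$, and violating (S2) means solving two real equations on a circle. Taking $A=vv^T$ in (S1) shows that the map $v\mapsto v\cdot\nabla P$ is injective on $\mathbb R^3$.

**Measurements.** Let $n$ be the bandwidth and $M$ an integer oversampling factor. Let $p_1,\dots,p_b$ be the points of $M^{-1}\mathbb Z^2$ with $|p|\le n$, listed in uniformly random order. Thus $b\approx\pi n^2M^2$, and each line is acquired once. We observe
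$$y_\ell(s)=\mathcal C(g_\ell F)(p_\ell,s)+z_\ell(s),\qquad |s|\le n,\quad \ell=1,\dots,b, \tag{1}$$
with arbitrary noise satisfying $|z_\ell(s)|\le\eta$. The readouts are given as piecewise linear functions with polynomially many nodes, and the interpolation error counts as noise.

The poses $g_\ell=(R_\ell,t_\ell)\in G_1$ are arbitrary, but are fixed before the order is drawn. Some such restriction is needed, since poses adapted to the order could rotate all lines into one plane.

Let $I=[-\frac12,\frac12]$. We measure the size of a function and its data consistency on unit segments by
$$\|f\|_{(p,s)}=\|\mathcal Cf(p,\cdot)\|_{L^2(s+I)},\qquad \mathcal L_\ell(f,s)=\|\mathcal Cf(p_\ell,\cdot)-y_\ell\|_{L^2(s+I)}.$$
Note that $\mathcal L_\ell(f,s)$ is within $\eta$ of $\|f-g_\ell F\|_{(p_\ell,s)}$.

**Nondegenerate objects.** The pose of a symmetric object cannot be identified, so we need an assumption on $x$. Let $K=\binom{m+3}{3}$. We call $x$ *$(\kappa,a)$-nondegenerate up to $n$* if the following hold for all $g\in G_1$ and all $\xi=(p,s)$ with $|\xi|\le n$.

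- **(N1)** If $|p|\ge1$, then for all $h\in G_7$,
$$\|hF-gF\|_\xi\ge\kappa(1+|\xi|)^{-a}\,d(h,g).$$
- **(N2)** For all complex polynomials $Q_\alpha$ of degree at most $mK$, with joint coefficient norm $|Q|$,
$$\Big\|\sum_{|\alpha|\le m}Q_\alpha(\cdot)\,\partial^\alpha(gF)(p,s+\cdot)\Big\|_{L^2(I)}\ge\kappa(1+|\xi|)^{-a}\,|Q|.$$

Condition (N1) says that a segment would determine its pose if the object were known. Condition (N2) says that $F$ satisfies no accidental low-order differential equation along a segment.

## 4 Patchwise motion estimation

For a center $c\in\mathbb R^3$, let $|f|_c$ be the $L^2$ norm of $f$ on the ball of diameter one around $c$. The *local models* at $c$ are
$$\mathcal F(c)=\{f\text{ entire}:\ |\partial^\alpha f(c)|\le4^{|\alpha|}\text{ for all }\alpha\}.$$
This set is convex and contains $kF$ for every $k\in G_3$. The algorithm works with its polynomials of degree $O(\log(1/\eta))$.

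**One round.** A round takes a center $c$, a model $f$, and an accuracy $\delta$. It first *matches* the lines. For each $\ell$ with $|p_\ell|\ge1$, it searches an $\eta$-net of $G_4\times[-n,n]$ for a pair $(h_\ell,s_\ell)$ with
$$|R_{h_\ell}^T(p_\ell,s_\ell)-c|\le5,\qquad \mathcal L_\ell(h_\ell f,s_\ell)\le\delta^{0.9}. \tag{2}$$
It then finds $f'\in\mathcal F(c)$ and $X_\ell\in\mathbb R^6$ such that, for all matched lines,
$$|f'-f|_c\le2\delta,\qquad |X_\ell|\le\delta^{0.8},\qquad \mathcal L_\ell\big(h_\ell(f'+X_\ell f),s_\ell\big)\le3\delta^{1.5}. \tag{3}$$
This is a convex program. The round returns $f'$.

The method has three steps. The constants $\delta_0,\epsilon_0>0$ depend only on $S,a,\kappa$ and are fixed in Appendix A.

**Step 1: Seeding.** Let $U_0$ be the open unit disc around $(2,0)$. Search nets of $\mathcal F(0)$ and $G_1$ for a model $f$ such that
$$\min_{h\in G_1}\mathcal L_\ell(hf,0)\le\epsilon_0\quad\text{for every }\ell\text{ with }p_\ell\in U_0. \tag{4}$$
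The nets are fine enough that the points nearest to $F$ and $g_\ell$ pass this test. Their sizes do not depend on $n$ or $\eta$.

**Step 2: Marching.** Run rounds at $c=0$ with accuracies $\delta_0$ and $\delta_{j+1}=\max(\delta_j^{1.2},\eta^{2/3})$, until a round with accuracy $\eta^{2/3}$ has been run. Call the result $f_0$.

Then visit the other centers $c\in\mathbb Z^3$ with $|c|\le n-10$ in order of increasing norm. At each, run one round with accuracy $\eta^{2/3}$, starting from the model of a lattice neighbor of smaller norm. Call the result $f_c$.

**Step 3: Reconstruction.** For $|\xi|\le n$, set $\hat F(\xi)=f_c(\xi)$, where $c$ is a center nearest to $\xi$. Let $\hat g_\ell$ minimize $\mathcal L_\ell(hf_c,0)$ over $h$ in an $\eta$-net of $G_4$, where $c$ is a center nearest to $R_h^T(p_\ell,0)$.

## 5 Theory for line-by-line motion

Our main result guarantees recovery up to the unavoidable choice of a reference pose.

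**Theorem 1.** *Let $S$ be admissible, $a\ge1$, and $0<\kappa\le1$. There are constants $C=C(S,a)$ and $n_0=n_0(S,a,\kappa)$ with the following property. Suppose that*
$$n\ge n_0,\qquad 0<\eta\le n^{-C},\qquad M\ge C\log^2(1/\eta).$$
*Let $x$ be $(\kappa,a)$-nondegenerate up to $n$, and let $g_1,\dots,g_b\in G_1$ be arbitrary. With probability at least $1-\eta$ over the order, the following hold for all noise of size at most $\eta$.*

*(a) The algorithm of Section 4 runs in time polynomial in $b$ and $1/\eta$, and for some $k\in G_3$,*
$$\sup_{|\xi|\le n}|\hat F(\xi)-(kF)(\xi)|\le\sqrt\eta,\qquad \max_{\ell:\,|p_\ell|\ge1}d(\hat g_\ell k,g_\ell)\le\sqrt\eta. \tag{5}$$

*(b) Let any object and any poses in $G_1$ reproduce the data (1) pointwise to within $\eta$. Then that object's k-space and those poses also satisfy (5) for some $k\in G_3$.*

For $\eta=n^{-C}$, the scan has $O(n^2\log^4n)$ lines and the running time is polynomial in $n$. Nyquist sampling without motion already uses order $n^2$ lines. Part (b) applies to the output of any method, including a learned one, and the competing object need not be nondegenerate.

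Next, we show that nondegeneracy is typical. Let $\chi$ be smooth, supported in the unit ball, and equal to one on some open ball. For $\varrho>3/2$ and i.i.d. standard complex Gaussians $\gamma_\nu$, define the texture
$$w(r)=\chi(r)\sum_{\nu\in\mathbb Z^3}(1+|\nu|^2)^{-\varrho/2}\,\gamma_\nu\, e^{i\nu\cdot r}.$$

**Theorem 2.** *For admissible $S$ there is $a=a(S,\varrho)$ with the following property. For every object $x_0$ and every $\sigma>0$, almost surely there is $\kappa>0$ such that $x_0+\sigma w$, rescaled to unit norm, is $(\kappa,a)$-nondegenerate up to every $n$.*

Thus the exponents in Theorem 1 depend neither on $x_0$ nor on the strength of the texture. Finally, we show that the second coil cannot be dropped.

**Theorem 3.** *Suppose that only the uniform coil is recorded. Let the poses be i.i.d. translations in the phase-encoding plane, with a fixed smooth density supported in the unit disc. Let $x$ be supported in the ball of radius $1/2$ with $\|x\|_1\le1/2$, and let $A>0$. For all large $n$ and every $\vartheta\in[0,\pi]$, there is a measure $x'$ on the unit ball, with k-space $F'$ and $\|x'-x\|_1=O(\vartheta)$, such that:*

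*(a) $|F'-F|\le n^{-A}$ for $|p|\le n/4$, and $|F'-e^{i\vartheta}F|\le n^{-A}$ for $n/2\le|p|\le n$.*

*(b) For any sequence of $b$ lines, the noiseless data of $x$ and the data of $x'$ with suitable noise of size $n^{-A}$ are within $bn^{-A}$ in total variation.*

*(c) Suppose $x$ is $(2\kappa,a)$-nondegenerate up to $n$ for fixed $\kappa,a$, and take $A\ge4a+8$ and $\vartheta=n^{-a-2}$. Then $x'$ is an object that is $(\kappa,a)$-nondegenerate up to $n$. Moreover, for all $k_1,k_2\in G_3$, no function is within $n^{-4a-8}$ of both $k_1F$ and $k_2F'$ on $\{|\xi|\le n\}$.*

With $\vartheta=\pi$, the uniform coil cannot determine even the sign of the outer three quarters of the lines. Parts (b) and (c) rule out (5) within the nondegenerate class, for polynomially many lines and $\eta=n^{-A}$ with $A$ large.

## 6 Limitations and future work

We proved that, for two suitable coils and nondegenerate objects at low noise, a single line is a sufficient motion state. This is a statement about feasibility. The exponents are large, we ran no experiments, and the result does not contradict the trade-off that [Klu+24] observe at realistic noise levels.

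The scan is oversampled by a polylogarithmic factor, whereas clinical scans are undersampled. It would be interesting to combine our rigidity argument with an image prior. Other open questions concern two non-uniform coils, unknown sensitivities, and a single non-uniform coil, which Theorem 3 does not cover.

## A Proof of Theorem 1

We state three intermediate results, deduce the theorem from them, and then prove them.

**Conventions.** Unless stated otherwise, constants $C$ depend only on $S$ and $a$. *Near* means within constant distance. When working at a center $c$, we set $N=(2+|c|)/\kappa$. For $n\ge n_0$ we have $2\le N\le n^2$.

An entire function is *tame* at $c$ if $|f(c+z)|\le N^Ce^{C|z|}$ for all complex $z$. Tameness is preserved by sums, products, derivatives, multiplication by a coordinate, integration over a nearby segment, and the map $f\mapsto\overline{f(\bar z)}$. A bounded pose $(R,t)$ maps functions tame at $c$ to functions tame at $Rc$.

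For $0<\epsilon\le1$, we write
$$A\preceq\epsilon\quad\text{if}\quad |A|\le N^{C_\theta}\epsilon^\theta\ \text{ for every }\theta\in(0,1).$$
We say that $f\preceq\epsilon$ *near* $c$ if this holds for $f$ and its derivatives of any constant order, on any real ball of constant radius around $c$. When $\preceq$ occurs in a hypothesis, the constants in the conclusion may depend on those in the hypothesis.

**Lemma 1 (extrapolation).** *Let $f$ be tame at $c$. Then $f\preceq\epsilon$ near $c$ in each of the following cases.*

*(i) $|f|_{c'}\preceq\epsilon$ for some $c'$ near $c$. This also holds for functions of one variable.*

*(ii) $\epsilon\ge\eta$, and for some $(p_0,s_0)$ near $c$ we have $\|f(p,\cdot)\|_{L^2(s_0+I)}\preceq\epsilon$ for at least $M^2$ grid points $p$ with $|p-p_0|\le1$.*

**Lemma 2 (seed).** *For each $\delta_0>0$ there is $\epsilon_0=\epsilon_0(\delta_0,S,a,\kappa)>0$ such that the following holds for large $n$ with probability at least $1-\eta/2$. Every $f\in\mathcal F(0)$ that passes (4) satisfies $|f-kF|_0\le\delta_0$ for some $k\in G_{5/2}$.*

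Let $\mathcal B(c)$ be the set of entire functions with $|E(c+z)|\le e^{11(1+|z|)}$ for all $z\in\mathbb C^3$.

**Lemma 3 (rigidity).** *The following holds with probability at least $1-\eta/2$. For every $c\in\mathbb Z^3$ with $|c|\le n-9$ and every $E\in\mathcal B(c)$, there are $\ell$ and $s$ with $|p_\ell|\ge1$ and $|R_\ell^T(p_\ell,s)-c|\le3$ such that, for $\eta\le\epsilon\le1$,*
$$\min_X\|g_\ell(E-XF)\|_{(p_\ell,s)}\preceq\epsilon\quad\Longrightarrow\quad E-XF\preceq\epsilon\text{ near }c\text{ for some }X.$$

We call this line a *witness* for $E$. In Sections A.1 and A.2 we work on the events of Lemmas 2 and 3.

### A.1 Analysis of one round

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $|c|\le n-10$ and $\eta^{2/3}\le\delta\le N^{-C_1}$. Let $f\in\mathcal F(c')$ with $|c'-c|\le1$, and suppose $|f-kF|_c\le\delta$ for some $k\in G_3$. Then (3) is feasible, and for every solution there is a pose $k'$ with*
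$$d(k',k)\le\delta^{0.9},\qquad f'-k'F\preceq\delta^{1.5}\text{ near }c.$$
*In particular, $|f'-k'F|_{c''}\le\delta^{1.2}$ whenever $|c''-c|\le1$.*

*Proof.* We take $C_1$ so large that each of the finitely many bounds $A\preceq\delta^\beta$ below implies $|A|\le\delta^{\beta-0.05}$. By Lemma 1, $f-kF\preceq\delta$ near $c$.

**Nearby lines are matched.** Suppose that
$$|p_\ell|\ge1\quad\text{and}\quad|R_\ell^T(p_\ell,s)-R_k^Tc|\le4\ \text{ for some }s. \tag{6}$$
The net point nearest to $(g_\ell k^{-1},s)$ satisfies the first condition in (2) and has loss $\preceq\delta$. So line $\ell$ is matched.

**Every match is nearly correct.** For a matched line, (2) gives $\|h_\ell kF-g_\ell F\|_{(p_\ell,s_\ell)}\le3\delta^{0.9}$. Since $h_\ell k\in G_7$, condition (N1) yields
$$d(h_\ell k,g_\ell)\preceq\delta^{0.9},\qquad\text{so}\qquad g_\ell=h_\ell\exp(X_\ell^*)k\ \text{ with }X_\ell^*\preceq\delta^{0.9}. \tag{7}$$

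**Feasibility.** By Taylor expansion,
$$\exp(X_\ell^*)kF-(kF+X_\ell^*f)\preceq\delta^{1.8}\text{ near }c.$$
Since $\eta\le\delta^{1.5}$, the choice $f'=kF$, $X_\ell=X_\ell^*$ has loss at most $2\delta^{1.5}$. It satisfies all three inequalities in (3) with slack at least $\eta$. Truncating the Taylor series of $kF$ at degree $C\log(1/\eta)$ changes the left sides by at most $\eta^2$.

**Every solution is accurate.** Put $E=k^{-1}f'-F$. Then $E\in\mathcal B(c_0)$ for a lattice point $c_0$ nearest to $R_k^Tc$. The first constraint in (3) and Lemma 1 give $E\preceq\delta$ near $c_0$.

Comparing the solution with the feasible point above, we get for every matched line
$$\big\|h_\ell\big(kE+(X_\ell-X_\ell^*)f\big)\big\|_{(p_\ell,s_\ell)}\le5\delta^{1.5}.$$
Replacing $f$ by $kF$ changes the left side by $\preceq\delta^{1.8}$. Write $(X_\ell-X_\ell^*)kF=k(Y_\ell F)$, where $Y_\ell\preceq\delta^{0.8}$. Since $E+Y_\ell F\preceq\delta^{0.8}$ near $c_0$, replacing $h_\ell k$ by $g_\ell$ changes the left side by $\preceq\delta^{1.7}$, by (7). Hence
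$$\|g_\ell(E+Y_\ell F)\|_{(p_\ell,s_\ell)}\preceq\delta^{1.5}. \tag{8}$$

The witness $(\ell,s)$ for $E$ at $c_0$ satisfies (6), so it is matched. By (2) and (7), $|s-s_\ell|\le10$. Lemma 1(i) in one variable transfers (8) from $s_\ell$ to $s$. Lemma 3 now gives an $X$ with $E-XF\preceq\delta^{1.5}$ near $c_0$.

Letting $h\to g$ in (N1) shows that
$$\|X(gF)\|_{\xi}\ge N^{-C}|X|\quad\text{for }g\in G_1,\ |p|\ge1,\ |\xi|\le\min(n,|c|+C). \tag{9}$$
Since $XF\preceq\delta$ near $c_0$, this gives $X\preceq\delta$. Set $k'=k\exp(X)$. Then $d(k',k)\le\delta^{0.9}$, and $f'-k'F$ differs from $k(E-XF)$ by $\preceq\delta^2$ near $c$. ∎

### A.2 Completing the proof

**Part (a).** Enlarge $C_1$ so that $\delta_0=(\kappa/2)^{C_1}$ gives $\sum_j\delta_j^{0.9}\le1/4$ over the rounds at the origin. Take $\epsilon_0$ from Lemma 2. The seed satisfies the hypothesis of Lemma 4 with $k\in G_{5/2}$.

The last assertion of Lemma 4 supplies the hypothesis for each subsequent round. Write $k_c$ for the pose that Lemma 4 attaches to $f_c$. Each center is reached from the origin in at most $3n$ lattice steps, so
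$$d(k_c,k_0)\le3n\eta^{0.6}\le1/4.$$
In particular, all these poses stay in $G_3$, as the induction requires. It follows that
$$|\partial^\alpha(f_c-k_0F)|\le n^C\eta^{0.6}\quad\text{within distance }20\text{ of }c,\quad|\alpha|\le m. \tag{10}$$

Every $\xi$ with $|\xi|\le n$ is within distance 12 of a center. Since $\eta$ is below a sufficiently large inverse power of $n$, (10) gives the first bound in (5) with $k=k_0$.

By (10), the loss minimized in Step 3 is within $n^C\eta^{0.6}$ of $\|hk_0F-g_\ell F\|_{(p_\ell,0)}$. The latter is at most $n^C\eta$ at the net point nearest to $g_\ell k_0^{-1}$. So (N1) gives the second bound in (5).

There are $O(n^3+\log\log(1/\eta))$ rounds, and each evaluates $O(bn\eta^{-7})$ losses. The program (3) has polynomially many variables and is feasible with slack $\eta/2$, so the ellipsoid method solves it in polynomial time.

**Part (b).** Let $F'$ and $g_\ell'$ be the competing k-space and poses. Then $F'\in\mathcal F(c)$ for every $c$, and $F'$ passes (4). We repeat the induction with $f=f'=F'$, $h_\ell=g'_\ell$, and $X_\ell=0$, which satisfy (3).

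The accuracy argument in Lemma 4 needs only that the lines in (6) satisfy (2). We take $s_\ell=s$. The loss condition holds by assumption, so it remains to check the location condition. At $c=0$ it holds because rotations preserve norms.

For $c\ne0$, the bound (10) at the earlier centers controls $F'-k_0F$ on the whole ball of radius $|c|+5$. The segment of a line in (6) lies in this ball under every rotation. Hence (N1) gives $d(g_\ell'k_0,g_\ell)\le n^C\eta^{0.6}$. So $R_{g'_\ell}^T(p_\ell,s)$ is within distance one of $R_kR_\ell^T(p_\ell,s)$, which is within distance four of $c$.

Thus (10) holds for $F'$ at all centers, and (5) follows from (10) and (N1). This proves the theorem, given Lemmas 1–3.

### A.3 Extrapolation, proof of Lemma 1

Let $Q$ be the Taylor polynomial of $f$ at $c$ of degree $J=1+\lfloor\beta\log(1/\epsilon)\rfloor$, where $0<\beta<1$. By Cauchy's estimates, $f-Q$ and its derivatives are at most $N^C(C/J)^J\le C_\beta N^C\epsilon$ near $c$. So $Q$ satisfies the same hypothesis as $f$.

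We claim that $Q$ and its derivatives are bounded near $c$ by $C^J$ times the quantity in the hypothesis, with $C$ independent of $\beta$. Since $C^J\le C\epsilon^{-\beta\log C}$ and $\beta$ is arbitrary, the lemma follows.

In case (i), the claim follows by expanding $Q$ in Legendre polynomials on a cube inscribed in the ball.

In case (ii), the one-dimensional bound first controls $Q(p,s)$ at the given grid points $p$, for all $s$ near $s_0$. The disc has at most $3M$ grid rows with at most $3M$ points each. So at least $M/10$ rows contain at least $M/10$ of the given points.

Since $M\ge10(J+1)$, we can select $J+1$ such rows, and $J+1$ given points in each, with gaps at least $1/(20(J+1))$. The corresponding Lagrange basis polynomials are bounded near $c$ by $(CJ)^J/(j!(J-j)!)\le C^J$. Interpolating within rows and then across rows bounds $Q$, and case (i) bounds its derivatives. ∎

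### A.4 Two auxiliary facts

**Lemma 5.** *If $W_1,\dots,W_b$ are fixed sets of at least $J$ grid points each, then $\Pr[p_\ell\notin W_\ell\text{ for all }\ell]\le e^{-J/4}$.*

*Proof.* We may assume that $J$ is an integer less than $b$. Brègman's theorem [Bre73] bounds the permanent of a 0/1 matrix with row sums $r_\ell$ by $\prod_\ell(r_\ell!)^{1/r_\ell}$. With $\lambda(j)=\frac1j\log j!$, the probability is therefore at most $\exp(b(\lambda(b-J)-\lambda(b)))$.

For $2\le j\le b$ we have $(j!)^{1/j}\le(j+1)/2\le3j/4$. Hence
$$\lambda(j)-\lambda(j-1)=\frac{\log j-\lambda(j)}{j-1}\ge\frac1{4b}.$$
Summing over $b-J<j\le b$ proves the claim. ∎

Next, let $t(p)\in\mathbb R^3$ be a smooth field of translations, viewed as a function of $\xi=(p,s)$. For a fixed $q\in\mathbb R^2$, define
$$\phi_q(\xi)=\xi\cdot(t(p)-t(q)),\qquad u_j=\xi\cdot\partial_jt,\qquad T_{j\mu}=\partial_\mu t_j,$$
$$V=\sum_{j,\mu}(T_{j\mu}+\partial_\mu u_j)\,(\partial_j\partial_\mu P)(\zeta).$$
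For each $\xi$, $V$ is a polynomial in $\zeta$, and $|V|$ denotes its coefficient norm. On the line $p=q$ we have
$$\phi_q=0,\qquad\nabla\phi_q=u,\qquad\partial_j\partial_\mu\phi_q=T_{j\mu}+\partial_\mu u_j. \tag{11}$$

**Lemma 6.** *If $|p|\ge1$, then $|T|\le C(1+|\xi|)(|u|+|\nabla u|+|V|)$.*

*Proof.* We have $\partial_\mu u_j-\partial_ju_\mu=T_{\mu j}-T_{j\mu}$, as well as $Te_3=0$ and $T^T\xi=u$. Put $\rho=(1+|\xi|)(|u|+|\nabla u|)$. Up to errors $O(\rho)$, the matrix $T$ is therefore symmetric and annihilates $e_3$ and $(p,0)$.

So $T=\lambda vv^T+O(\rho)$, where $v$ is a unit vector orthogonal to both. Then $V=\lambda(v\cdot\nabla)^2P+O(\rho)$, and evaluating at $\zeta=v$ gives $\lambda m(m-1)P(v)+O(\rho)$. By (S2), $|\lambda|\le C(|V|+\rho)$. ∎

We also use Leibniz's formula,
$$S(D)(\varphi f)=\sum_\alpha\frac{D^\alpha\varphi}{\alpha!}\,(\partial^\alpha S)(D)f. \tag{12}$$

### A.5 Exact rigidity, proof of Lemma 2

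**Claim.** *Let $F$ satisfy (N2) for $|\xi|\le3$, let $H=gF$ with $g\in G_1$, and let $f$ be entire. Suppose that for each $p\in U_0$ there is $h\in G_1$ with $\|hf-H\|_{(p,0)}=0$. Then $hf=H$ for a single $h\in G_{3/2}$.*

**Choosing the poses smoothly.** The function $(p,h)\mapsto\|hf-H\|_{(p,0)}^2$ is real analytic on $U_0\times\{h:|t_h|<3/2\}$. Its zero set is thus a countable union of smooth submanifolds [BM88], and it projects onto $U_0$. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds.

So there are a disc $U\subset U_0$ and a smooth map $h(p)=(R(p),t(p))$ on $U$ such that $\mathcal C(h(p)f)=\mathcal CH$ on the segment over $p$. By analyticity, this holds on the whole line over $p$.

**The second coil gives an identity between operators.** Fix $q\in U$. Put $\tilde f=h(q)f$ and $h(p)h(q)^{-1}=(\tilde R(p),\tilde t(p))$. The first coil gives
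$$H(\xi)=e^{-i\xi\cdot\tilde t(p)}\tilde f(\tilde R(p)^T\xi)\quad\text{on }U\times\mathbb R. \tag{13}$$

Let $\mathbf H(s)$ and $\mathbf f(s)$ be the vectors of the $K$ derivatives of order at most $m$ of $H$ and $\tilde f$ at $(q,s)$. The chain rule applied to (13) gives
$$\mathbf H=Z(s)\,\mathbf f,\qquad \big(S(D)H-S(D)\tilde f\big)(q,s)=\Lambda(s)\,\mathbf f.$$
Here $Z$ is a $K\times K$ matrix, $\Lambda$ is a row vector, and all their entries are polynomials of degree at most $m$. The second coil gives $\Lambda\mathbf f=0$.

We show that $\Lambda=0$. The $K+1$ rows of $Z$ and $\Lambda$ are linearly dependent over $\mathbb C(s)$. By Cramer's rule, there is a nontrivial relation $QZ+Q'\Lambda=0$ whose coefficients are polynomials of degree at most $mK$. If $\Lambda\ne0$, then $Q\neq0$. But $Q\mathbf H=-Q'\Lambda\mathbf f=0$, which contradicts (N2).

**The rotation is constant.** Define $\omega_j(q)$ by $(\partial_jR)R^Tv=\omega_j\times v$, with $\omega_3=0$. Let $B(\xi)$ be the real matrix with rows $e_j-\omega_j\times\xi$, for $\xi=(q,s)$. The order-$m$ part of the identity $\Lambda=0$ reads
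$$P(B(\xi)\zeta)=P(\zeta)\quad\text{for all }\zeta.$$

The matrix $B$ is invertible, since a vector $v$ in its kernel would satisfy $v\cdot\nabla P\equiv0$. Differentiating in $\xi$ gives $\nabla P(\zeta)\cdot(\partial_\mu B)B^{-1}\zeta\equiv0$. By (S1), $B$ is constant on $U\times\mathbb R$.

Since $B\xi=\xi$ on this open set, $B$ is the identity. Thus $\omega_j\times(q,s)=0$ for all $s$. As $q\ne0$, we get $\omega_j=0$, so $R$ is constant.

**The translation is constant.** Now (13) reads $H=e^{-i\phi_q}\tilde f$. By (11) and (12), the order-$(m-1)$ part of $\Lambda$ has symbol $u\cdot\nabla P$. Hence $u=0$ on $U\times\mathbb R$. The order-$(m-2)$ part then has symbol $\frac i2V$, so $V=0$.

By Lemma 6, $t$ is constant. So $hf=H$ on $U\times\mathbb R$ for a single $h$, and hence everywhere. This proves the claim.

**From the claim to the lemma.** Consider all pairs $(F,f)$ in which $F$ comes from an object satisfying (N2) for $|\xi|\le3$, and $f\in\mathcal F(0)$ has $\min_{k\in G_{5/2}}|f-kF|_0\ge\delta_0$. These pairs form a compact set $\mathcal K$ under locally uniform convergence. The function
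$$\rho(F,f,g,p)=\min_{h\in G_1}\|hf-gF\|_{(p,0)}$$
is continuous. By the claim, $\sup_{p\in U_0}\rho$ is positive on $\mathcal K\times G_1$, so it is at least some $4\epsilon_0>0$.

By uniform continuity, there are a radius $r_0>0$ and a finite partition of $\mathcal F(0)$ with the following property. For each $F$, $g$, and cell, some disc of radius $r_0$ in $U_0$ has $\rho\ge3\epsilon_0$ for all $f$ in the cell with $(F,f)\in\mathcal K$. The radius and the partition depend only on $\delta_0,S,a,\kappa$.

For each cell, apply Lemma 5 with $W_\ell$ the grid points in the disc for $g_\ell$. Except with probability $e^{-r_0^2M^2/4}$, some line makes every such $f$ in the cell fail (4), provided $\eta\le\epsilon_0$. For large $n$, the union bound over the cells is at most $\eta/2$. ∎

### A.6 Quantitative rigidity, proof of Lemma 3

**Claim.** *Let $H=gF$ with $g\in G_1$. Let $\xi_0=(p_0,s_0)$ satisfy $|p_0|\ge2$ and $|\xi_0|\le n-1$, and let $U$ be the unit disc around $p_0$. Let $E$ be tame at $\xi_0$ and $\eta\le\epsilon\le1$. Suppose $\min_X\|E-XH\|_{(p,s_0)}\preceq\epsilon$ for at least $M^2$ grid points $p\in U$. Then $E-XH\preceq\epsilon$ near $\xi_0$ for a single $X$.*

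**Extending the fit to all lines.** Write $XH=\sum_{\mu=1}^6X_\mu H_\mu$. For $p\in U$, let $X(p)=(\omega(p),t(p))$ minimize $\|E-XH\|_{(p,s_0)}$.

The normal equations of this real least-squares problem have coefficients that extend to tame functions of $p$. By (9), the determinant $\Gamma(p)$ of their matrix is at least $N^{-C}$ on $U$. By Cramer's rule, $\Gamma X$ is tame.

Call a function *regular* if it is a tame function divided by a constant power of $\Gamma$, and put $\Omega=U\times(s_0+I)$. Suppose a regular function is $\preceq\epsilon$ on $\Omega$, or in $L^2$ on the given grid segments. Lemma 1, applied to its numerator, shows that the function and its derivatives are $\preceq\epsilon$ on all of $\Omega$. This applies to the two residuals
$$\rho_1=E-\sum_\mu X_\mu(p)H_\mu,\qquad\rho_2=S(D)E-\sum_\mu X_\mu(p)\,S(D)H_\mu.$$

**Eliminating $E$.** It follows that $S(D)\rho_1-\rho_2\preceq\epsilon$ on $\Omega$. On the segment over $q\in U$, this function equals
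$$S(D)\Big[\big((\omega(p)-\omega(q))\times\xi\big)\cdot\nabla H+i\phi_qH\Big]. \tag{14}$$

The multipliers inside the brackets vanish at $p=q$. By (12), expression (14) is therefore a differential operator of order at most $m$ applied to $H$, with coefficients affine in $s$. By (N2), all these coefficients are $\preceq\epsilon$ on the segment.

**The rotation field is nearly constant.** Up to a factor of modulus one, the order-$m$ symbol of (14) is
$$\sum_j\partial_jP(\zeta)\,(\partial_j\omega\times\xi)\cdot\zeta.$$
By (S1), $\partial_j\omega\times\xi\preceq\epsilon$ on $\Omega$. Comparing the two ends of a segment gives $\partial_j\omega\times e_3\preceq\epsilon$, and then $\partial_j\omega\times(p,0)\preceq\epsilon$. Since $|p|\ge1$, we get $\nabla\omega\preceq\epsilon$. As $\nabla\omega$ is regular, its derivatives are also $\preceq\epsilon$.

**The translation field is nearly constant.** The first term in (14) thus has coefficients $\preceq\epsilon$, and hence so does $S(D)(\phi_qH)$. By (11) and (12), the order-$(m-1)$ symbol of the latter is $i\,u\cdot\nabla P$. So $u\preceq\epsilon$, and by regularity $\nabla u\preceq\epsilon$.

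The order-$(m-2)$ symbol is $-\frac12V+O(|u|)$, so $V\preceq\epsilon$. Lemma 6 gives $\nabla t\preceq\epsilon$.

We conclude that $X(p)-X(p_0)\preceq\epsilon$ on $U$. So the tame function $E-X(p_0)H$ is $\preceq\epsilon$ on $\Omega$, and Lemma 1(i) proves the claim.

**From the claim to the lemma.** Fix $c$ and $E\in\mathcal B(c)$. For each $\ell$, choose $(p_0,s_0)$ within distance two of $R_\ell c$ with $|p_0|\ge2$. The disc $U$ around $p_0$ contains at least $2M^2$ grid points. Let $W_\ell$ consist of the $M^2$ of them with the largest values of
$$\min_X\|g_\ell(E-XF)\|_{(p,s_0)}.$$

If $p_\ell\in W_\ell$, then at least $M^2$ grid points have a value no larger than that at $p_\ell$. The functions $g_\ell(XF)$ and $X(g_\ell F)$ range over the same space. So the claim, applied to $g_\ell E$, shows that $(\ell,s_0)$ is a witness for $E$. By Lemma 5, a witness exists except with probability $e^{-M^2/4}$.

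Truncating Taylor series at degree $C\log(1/\eta)$ and rounding the coefficients shows that $\mathcal B(c)$ has an $\eta$-net for $|\cdot|_c$ of size $\exp(C\log^4(1/\eta))$. By Lemma 1, each $E$ differs from its net point by $\preceq\eta$ near $c$. So a witness for the net point is a witness for $E$.

A union bound over centers and net points bounds the failure probability by
$$Cn^3\exp\big(C\log^4(1/\eta)-M^2/4\big)\le\eta/2.\qquad∎$$

## B Proof of Theorem 2

Let $x=x_0+\sigma w$. Since $\varrho>3/2$, we have $\|x\|_1<\infty$ almost surely. Let $\Lambda$ be a large power of two. In this section, exponents $C$ depend only on $S$ and $\varrho$. Factors that depend on $\chi$ and $\sigma$ are absorbed by taking $\Lambda$ large.

We show that, except with probability $2/\Lambda$, either $\|x\|_1>\Lambda$ or (N1) and (N2) hold for all $|\xi|\le\Lambda$ with a factor of order $\Lambda^{-a}$. The Borel–Cantelli lemma then proves the theorem.

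**A common form for both conditions.** Put $\xi_u=(p,s+u)$. Each condition is a lower bound on the $L^2(I)$ norm of $Z(u)=\int\psi(u,r)\,dx(r)$. For (N2), with $|Q|=1$,
$$\psi=\sum_\alpha Q_\alpha(u)(-ig(r))^\alpha e^{-i\xi_u\cdot g(r)}.$$
For (N1), write $h=\exp(\tau X)g$ with $|X|=1$ and rotation angle at most $\pi$. Then $\tau$ is comparable to $d(h,g)$, and we take
$$\psi=\tau^{-1}\Big[\big(1,S(h(r))\big)e^{-i\xi_u\cdot h(r)}-\big(1,S(g(r))\big)e^{-i\xi_u\cdot g(r)}\Big].$$

The parameters $(g,\xi,Q)$ or $(g,\xi,\tau,X)$ range over a set of constant dimension $J$ and diameter $O(\Lambda)$. The derivatives of $\psi$ of constant order in $u$, $r$, and the parameters are at most $\Lambda^C$. For small $\tau$, this follows by writing the difference quotient as an integral.

**Lower bounding the kernel.** Let $B_1$ be a closed ball inside the open ball on which $\chi=1$. We claim that
$$\|\psi\|_{L^2(I\times B_1)}\ge\Lambda^{-C}. \tag{15}$$
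For (N2), this follows from the equivalence of norms on polynomials and the compactness of $G_1$.

For (N1), let $\rho=\tau\|\psi\|_{L^2(I\times B_1)}$. The first component of $\tau\psi$ has modulus $|e^{i(\varphi(u)+v\cdot r)}-1|$, where $\varphi$ is real and $v=(R_h-R_g)^T\xi_u$. Its $L^2(B_1)$ norm is at least a constant times $\min(1,|v|)$.

Since $|v|\le4\Lambda$, we get $\|v\|_{L^2(I)}=O(\Lambda\rho)$. So $(R_h-R_g)^T$ is $O(\Lambda^2\rho)$ on both $e_3$ and $(p,0)$. As $|p|\ge1$ and rotations preserve cross products, $\|R_h-R_g\|=O(\Lambda^2\rho)$.

Subtracting $S(g(r))$ times the first component of $\tau\psi$ from the second shows that $S\circ h-S\circ g$ has norm $O(\rho)$. Hence the polynomial $S(R_gr+t_h)-S(R_gr+t_g)$ has norm $O(\Lambda^2\rho)$. Its part of degree $m-1$ is $(t_h-t_g)\cdot\nabla P(R_gr)$, so $|t_h-t_g|=O(\Lambda^2\rho)$. Thus $\tau=O(\Lambda^2\rho)$, which proves (15).

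**A small-ball bound for fixed parameters.** By (15) and the derivative bounds, one component of $\psi$ has $L^2(B_1)$ norm at least $\Lambda^{-C}$ for all $u$ in an interval of length $\Lambda^{-C}$. We keep only this component. Choose $u_1,\dots,u_J$ in the interval so that the numbers $\lambda_j=|\xi_{u_j}|^2$ are $\Lambda^{-C}$-separated, and put $\psi_j=\psi(u_j,\cdot)$.

Each $\psi_j$ is a sum of polynomials of degree at most $m$ times plane waves of squared frequency $\lambda_j$. Therefore $(\Delta+\lambda_j)^{m+1}\psi_j=0$. Hermite interpolation gives polynomials $\Pi_j$, of constant degree and with coefficients at most $\Lambda^C$, such that $\Pi_j(-\Delta)$ fixes $\psi_j$ and annihilates the other $\psi_\mu$.

Let $\chi_1\ge0$ be smooth, equal to one on $B_1$, and supported where $\chi=1$. For $\Psi=\sum_\mu\beta_\mu\psi_\mu$, integration by parts gives
$$|\beta_j|\int\chi_1|\psi_j|^2=\Big|\int\chi\Psi\;\Pi_j(-\Delta)(\chi_1\overline{\psi_j})\Big|\le\Lambda^C\Big(\mathbb E\Big|\int\Psi w\Big|^2\Big)^{1/2}.$$
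The inequality is the duality of $H^{-\varrho}$ and $H^\varrho$ on the torus $(\mathbb R/2\pi\mathbb Z)^3$. Indeed, the expectation is a constant multiple of $\|\chi\Psi\|_{H^{-\varrho}}^2$.

So the complex Gaussian vector $(Z(u_j))_{j\le J}$ has covariance at least $\Lambda^{-C}$ times the identity. Whatever its mean,
$$\Pr\big[\max_j|Z(u_j)|\le\epsilon\big]\le\Lambda^C\epsilon^{2J}. \tag{16}$$

**Union bound.** If $\|x\|_1\le\Lambda$, then $Z$ is $\Lambda^C$-Lipschitz in $u$ and in the parameters. Suppose $\|Z\|_{L^2(I)}\le\epsilon\le1$ for some parameter. Then $\|Z\|_{L^2(I)}\le2\epsilon$ at a point of a fixed net of size $\Lambda^C\epsilon^{-J}$. At that point, the Lipschitz bound gives $\sup_I|Z|\le\Lambda^C\epsilon^{2/3}$.

By (16), this has probability at most
$$\Lambda^C\epsilon^{-J}\epsilon^{4J/3}=\Lambda^C\epsilon^{J/3}.$$
For $\epsilon=\Lambda^{-a}$ with $a$ large, this is at most $1/\Lambda$ for each of the two conditions. ∎

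## C Proof of Theorem 3

**Part (a).** Fix a real $\varphi\in C_c^\infty(\mathbb R^2)$ that vanishes for $|p|\le1/4$ and equals one for $1/2\le|p|\le1$. Let $\Phi$ be the inverse Fourier transform of $e^{i\vartheta\varphi}-1$. It is a Schwartz function whose seminorms are $O(\vartheta)$.

Let $\Phi_n$ be the restriction of $n^2\Phi(nr)$ to $|r|\le1/2$. Set $x'=x+\Phi_n*x$, with convolution in the first two coordinates. Then $x'$ is supported in the unit ball and $\|x'-x\|_1=O(\vartheta)$. For large $n$,
$$\big|F'(\xi)-e^{i\vartheta\varphi(p/n)}F(\xi)\big|\le\int_{|r|>n/2}|\Phi|\le n^{-A}. \tag{17}$$

**Part (b).** Let the noise cancel the error in (17). The data on line $p$ are then $e^{-ip\cdot t}F(p,\cdot)$ for $x$, and $e^{-ip\cdot t+i\vartheta\varphi(p/n)}F(p,\cdot)$ for $x'$. These coincide for $|p|\le n/4$.

Let $\mu$ be the density of $t$. For $|p|>n/4$, the phase $p\cdot t$ modulo $2\pi$ has Fourier coefficients $\hat\mu(jp)$, $j\in\mathbb Z$. Since $\mu$ is smooth, this phase is within $n^{-A}/2$ of uniform in total variation for large $n$. Shifting it therefore changes its law by at most $n^{-A}$. Summing over the $b$ independent lines proves (b).

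**Part (c).** Passing from $x$ to $x'$ changes the left side of (N1) by $O(n\vartheta)\,d(h,g)$, and that of (N2) by $O(\vartheta)|Q|$. So for large $n$, $x'$ is an object and is $(\kappa,a)$-nondegenerate up to $n$.

Suppose that some function is within $n^{-4a-8}$ of both $k_1F$ and $k_2F'$. Then $k=k_2^{-1}k_1\in G_6$ satisfies $|F'-kF|\le2n^{-4a-8}$ for $|\xi|\le n$. By (a), $|F-kF|\le3n^{-4a-8}$ near the origin.

Lemma 1(i) with $\theta=1/2$ and (N1) at $\xi=(1,0,0)$ give $d(k,\mathrm{id})=O(n^{-2a-4})$. Hence $|kF-F|=O(n^{-2a-3})$ for $|\xi|\le n$. On the unit segment at $(n/2,0,0)$, part (a) then gives
$$|e^{i\vartheta}-1|\,|F|=O(n^{-2a-3}).$$
By (N2), the $L^2$ norm of the left side on this segment is at least $\kappa n^{-2a-2}$. This is a contradiction for large $n$. ∎
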